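# CORRECT MEMORIES NEED NOT BE ENOUGH: A SHARP THRESHOLD FOR CAPPED CORRECTION MEMORY IN CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory that holds only correct lessons may still be too small to help. PAIN-PPO adds to the policy gradient a correction built from verified action changes, with norm at most $\rho$ times that of the gradient. Its authors show that on a two-context example, one stored correction and $\rho=1$ restore convergence to the optimum. We determine how far this extends. Our setting is log-linear policies in contextual bandits with one rewarded action per context and angular margin $\gamma$, trained by small Euclidean stochastic gradient steps. When at most $m$ corrections act in each update, we find an explicit threshold $\rho^\star(m,\gamma)$ that is exact in the worst case over reward noise. Above it, a memory resampled from failed episodes converges on every instance, at a polynomial rate that does not involve the dimension or the number of contexts. Below it, there are low-noise instances with exponentially many contexts on which every memory rule, even one that knows the instance, needs time exponential in the dimension. For fixed $\rho\ge1$, the critical memory size is $(1+o(1))(\rho-\sqrt{\rho^2-1})^2/\gamma^2$ as $\gamma\to0$. We also find the small-margin threshold when the cap is combined with gradient projection.

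## 1 INTRODUCTION

A policy with shared parameters can improve in one context while deteriorating in another. Once the right action has become rare in the second context, the policy gradient there nearly vanishes and the damage can persist. PAIN-PPO (Anonymous, 2026) responds by replaying failures, storing the action changes that repair them, and adding a norm-capped gradient toward those changes. Its Proposition 2 gives a two-context instance on which PPO converges to return $1/2$ with high probability, while one stored correction gives return $1$. We ask how many corrections, and how large a cap, are needed in general.

Earlier theory approaches this question from three sides (Appendix A). Analyses of policy gradient without memory identify when solvable contexts are lost, including a sharp margin threshold (He et al., 2026). Memory lower bounds in continual learning count the bits a learner must keep (Chen et al., 2022; Xu, 2026). The arXiv version of PAIN-PPO shows that a binding cap of $1$ protects the stored constraints to first order, and bounds the cap needed in a specific risk model (Ye et al., 2026). None of these says what a memory of a given size does for the contexts it does not store.

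Those contexts are the difficulty. A correction has a part shared with other contexts and a part private to its own. Only the shared part helps the others, but both count against the cap. Averaging $m$ corrections shrinks the private part by a factor $\sqrt m$, and in high dimension no choice of corrections need do better. The memory can therefore protect everything it holds while the rest of the population falls behind.

We turn this effect into an exact threshold for separable log-linear contextual bandits. Above the threshold, a memory resampled before each update converges at a dimension-free rate (Theorem 1). Below it, with small steps and sufficiently small noise, every memory rule is exponentially slow on some instance (Theorem 2). At the cap $\rho=1$ used in the original example, the critical size is asymptotically $1/\gamma^2$ (Corollary 1), the same quantity as the perceptron mistake bound. Limit statements cannot detect this transition: with two actions, a rule that knows the instance converges eventually using one correction at a time (Proposition 1). Finally, we treat the projection that PAIN-PPO calls the veto, which also covers GEM and A-GEM (Theorem 3).

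## 2 PROBLEM SETTING

### 2.1 Bandit and Policy Gradient Backbone

An episode draws a context $s$ from a distribution $\mu$ with full support on a finite set. The agent plays one of $A\ge2$ actions and receives
$$R=\mathbf 1\{a=a^\star(s)\}+E,\qquad E\sim\mathrm{Unif}[-\sigma,\sigma],$$
where $\sigma\ge0$ and $E$ is independent of $(s,a)$. The policy is $\pi_\theta(a\mid s)\propto\exp\langle\theta,x(s,a)\rangle$ with $\theta\in\mathbb R^d$. Write $p_\theta(s)=\pi_\theta(a^\star(s)\mid s)$ and $J(\theta)=\mathbb E_s\,p_\theta(s)$.

For a wrong action $b$, the *correction vector* is $\phi(s,b)=x(s,a^\star(s))-x(s,b)$. For $\gamma,\lambda\in(0,1]$, a *$(\gamma,\lambda)$-instance* has a unit vector $w$ such that every correction vector satisfies
$$\lambda\le\|\phi\|\le1,\qquad \langle w,\phi\rangle\ge\gamma\|\phi\|. \tag{1}$$
Thus $\gamma$ is an angular margin, and $\sup J=1$.

At update $t$, the estimate $\hat g_t$ averages $(R-p_{\theta_t}(s))\nabla\log\pi_{\theta_t}(a\mid s)$ over a fresh on-policy batch of any fixed size. This is the PPO-Clip gradient at the behavior policy with the exact baseline, as in the original example. Its conditional mean is $g_t=\nabla J(\theta_t)$, and $\|\hat g_t\|\le G:=2(1+\sigma)$.

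### 2.2 Capped Memory Rules

An *$(m,\rho,q)$-rule*, with $\rho\ge0$ and $q\in[0,1]$, makes updates
$$\theta_{t+1}=\theta_t+\eta_t(\hat g_t+\beta_tu_t),\qquad 0\le\beta_t\le\rho\|\hat g_t\|+q\,[-\langle\hat g_t,u_t\rangle]_+. \tag{2}$$
Here $u_t$ is a unit vector that is a nonnegative combination of at most $m$ correction vectors. The rule may choose $u_t$ and $\beta_t$ using the instance, the past, the current batch, and its own randomness. In particular, it may replace its whole memory at every update. Step sizes are deterministic. We write $S_t=\sum_{k<t}\eta_k$ and $C=2+\rho$. An *$(m,\rho)$-rule* has $q=0$.

With two actions, (2) contains the canonical PAIN-PPO update with at most $m$ active entries, whatever its admission gates, weights, and constraint levels. The parameter $q$ bounds the strength of its veto, which the arXiv version omits. GEM (Lopez-Paz & Ranzato, 2017) and A-GEM (Chaudhry et al., 2019), applied to $m$ stored corrections, are $(m,0,1)$-rules. Our lower bounds use only two actions.

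## 3 A RESAMPLED CORRECTION MEMORY

The following $(m,\rho)$-rule attains the threshold. It starts from empty memory and has one parameter $K\ge1$. Before drawing the batch for update $t$, it performs two steps.

1. **Verify.** Run an episode under $\pi_{\theta_t}$. If $R\le0$, replay the other actions with the same noise. If one does better, the played action $b$ is wrong and $a^\star(s)$ has been found. Keep $(s,b)$ with probability
$$\frac{\|\phi(s,b)\|}{Kp_{\theta_t}(s)+1-p_{\theta_t}(s)}.$$
Continue until $m$ pairs have been kept, allowing repeats.
2. **Consolidate.** Let $X$ be the average of the $m$ unit vectors $\phi/\|\phi\|$. Accept this memory with probability $\|X\|$. Otherwise discard it and return to step 1.

The update uses $u_t=X/\|X\|$ and $\beta_t=\rho\|\hat g_t\|$. Step 2 removes the directional bias caused by normalizing $X$. The same device makes ratio estimators unbiased in survey sampling (Lahiri, 1951).

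This is a PAIN-PPO update with a different admission rule. Give entry $j$ unit weight and the constraint $\langle\phi_j,\theta-\theta_t\rangle\ge1/\|\phi_j\|$. The gradient of the mean squared violation at $\theta_t$ is then $-2X$. Since $\|X\|\ge\gamma$, the cap binds whenever the nominal correction strength is at least $\rho G/\gamma$.

## 4 THEORETICAL ANALYSIS

We state the threshold, convert it into a critical memory size, and then add the veto. Proofs are in Appendix B.

### 4.1 The Threshold

For $r\in[\gamma,1]$, define
$$\kappa(r)=\Big[\sqrt{(r^2-\gamma^2)(1-\gamma^2)}-\gamma^2\Big]_+,\qquad Q(r)=\sqrt{r^2+\frac{1-r^2}{m}},$$
and
$$\boxed{\;\rho^\star(m,\gamma)=\max_{\gamma\le r\le1}\frac{\kappa(r)\,Q(r)}{r^2}.\;} \tag{3}$$
To read this formula, consider a population of unit correction vectors whose mean has length $r$. A unit step along the policy gradient can lower their mean logit by $\kappa(r)$. A unit step built from $m$ of them can raise it by $r^2/Q(r)$, and in the worst case by no more.

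Let $\Omega_0=\mathbb E_s[(1-p_{\theta_0}(s))/p_{\theta_0}(s)]$. For the uniform policy $\theta_0=0$, this is $A-1$.

**Theorem 1** (Above the threshold). *Let $\rho>\rho^\star(m,\gamma)$ and $\Delta=\min\{1,\gamma^2(\rho-\rho^\star)\}$. Run the rule of Section 3 on any $(\gamma,\lambda)$-instance, from any $\theta_0$, with constant step size $0<\eta\le\Delta/(2C^2G)$. Then $J(\theta_t)\to1$ almost surely, and*
$$\frac1T\sum_{t<T}\mathbb E[1-J(\theta_t)]\le\frac{2\Omega_0}{K}+\sqrt{\frac{4\Omega_0}{\eta\Delta\gamma\lambda^2T}}. \tag{4}$$
*Whenever $J(\theta_t)\le1-\varepsilon$, building the memory takes at most $2mK/(\gamma\lambda\varepsilon)$ episodes in expectation.*

Taking $K=\max\{1,4\Omega_0/\varepsilon\}$ gives average gap at most $\varepsilon$ after $16\Omega_0/(\eta\Delta\gamma\lambda^2\varepsilon^2)$ updates. Neither $d$ nor the number of contexts appears.

**Theorem 2** (Below the threshold). *Let $(1+\sigma)\rho<\rho^\star(m,\gamma)$. There are $\lambda,c,\varepsilon_0>0$, depending only on $(m,\gamma,\rho,\sigma)$, with the following properties.*

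*(i) For all large $d$, there is a two-action $(\gamma,\lambda)$-instance in $\mathbb R^d$, with $e^{\Theta(d)}$ contexts, on which every $(m,\rho)$-rule with $\theta_0=0$ and $\eta_t\le\bar\eta$ satisfies*
$$\Pr\big(J(\theta_t)\le1-\varepsilon_0\ \text{ for all $t$ with } S_t\le e^{cd}\big)\ge1-e^{-c/\bar\eta}. \tag{5}$$

*(ii) Fix any $\varepsilon\in(0,1)$. After changing $\mu$ and using an initialization whose norm does not depend on $d$, (5) holds for all large $d$ with $J(\theta_t)\le\varepsilon$ in place of $J(\theta_t)\le1-\varepsilon_0$.*

*(iii) If $(1+\sigma)\rho<1-2\gamma^2$, both conclusions hold with two contexts in $\mathbb R^2$, for every $m$, and with no restriction on $t$.*

Every $\rho<\rho^\star$ meets the hypothesis for sufficiently small $\sigma>0$, while Theorem 1 holds for every $\sigma$. The threshold is therefore exact in the worst case over noise. We make no claim at $\rho=\rho^\star$. Under the schedule $\eta_t=\eta_0/(t+1)$ of the original example, (5) lasts for a number of updates doubly exponential in $d$.

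The hard instance builds on that example. We keep its two opposing features of unequal length, and split the losing context into many contexts with nearly orthogonal private features.

### 4.2 The Critical Memory Size

Let $m^\star(\rho,\gamma)$ be the least $m$ with $\rho^\star(m,\gamma)<\rho$.

**Corollary 1** (Critical size). *For $\rho\ge1$, put $k_\rho=(\rho-\sqrt{\rho^2-1})^2$. Then*
$$m^\star(\rho,\gamma)\le\lceil k_\rho/\gamma^2\rceil,\qquad \lim_{\gamma\to0}\gamma^2m^\star(\rho,\gamma)=k_\rho.$$
*For $\rho<1$, no finite $m^\star$ exists when $\gamma^2\le(1-\rho)/2$. For a single correction and $\gamma\le1/2$, the threshold is $\rho^\star(1,\gamma)=(1-\gamma)/(2\gamma)$.*

Thus $\rho=1$ is the smallest cap that works at every margin. With that cap, one correction gives a dimension-free guarantee for $\gamma>1/3$ and does not for $\gamma<1/3$. The original example has angular margin $\cos(3\pi/8)\approx0.383$, just on the favorable side.

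The order $1/\gamma^2$ does not depend on our use of the angular margin. For fixed $\rho\ge1$ and $\sigma$, there are also hard instances with $\min_\phi\langle w,\phi\rangle\ge c'/\sqrt m$ (Remark 1).

The lower bound cannot always be strengthened to permanent failure.

**Proposition 1** (One correction suffices in the limit). *Let $\rho>[1-2\gamma^2]_+$. On every two-action $(\gamma,\lambda)$-instance, some $(1,\rho)$-rule that knows the instance achieves $J(\theta_t)\to1$ almost surely, from every $\theta_0$ and for every sufficiently small constant step size.*

For two actions, $\gamma<1/\sqrt2$, and small steps, the worst case over instances and noise therefore has three phases.

| Cap | Best possible behavior with $m$ corrections |
|---|---|
| $\rho<1-2\gamma^2$ | Permanent failure, for every $m$ |
| $1-2\gamma^2<\rho<\rho^\star(m,\gamma)$ | Convergence, but after at least $e^{\Omega(d)}$ updates |
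| $\rho>\rho^\star(m,\gamma)$ | Convergence at the dimension-free rate (4) |

### 4.3 Adding the Veto

For $q\in[0,1]$ and $k>0$, define
$$F_q(k)=\max_{0\le y\le1}\frac{\sqrt{1-y}\,(1-q+y/k)}{\sqrt{1+y/k}}. \tag{6}$$

**Theorem 3** (Small-margin threshold with projection). *Fix $\rho,q,k$, and let $m=\lceil k/\gamma^2\rceil$. For all sufficiently small $\gamma$:*

*(i) If $\rho<F_q(k)$, conclusions (i) and (ii) of Theorem 2 hold for all $(m,\rho,q)$-rules when $\sigma$ is sufficiently small.*

*(ii) If $\rho>F_q(k)$, then for each $K\ge1$ some $(m,\rho,q)$-rule that knows the instance achieves the convergence and the bound (4) of Theorem 1, with $\Delta=c\gamma$ for a constant $c=c(\rho,q,k)>0$.*

*For $(\rho,q)=(0,1)$, conclusion (i) holds for every $m\ge1$ and every $\gamma<1/\sqrt2$.*

Projection alone, as in GEM and A-GEM, thus has no dimension-free guarantee at any fixed memory size. Adding any positive cap changes this. Since $F_1(k)\sim2/(3\sqrt3\,k)$ as $k\to\infty$, a full veto with a small cap $\rho$ has critical size about $0.385/(\rho\gamma^2)$ in the small-margin limit.

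## 5 CONCLUSION

In separable log-linear bandits, the size of a correction memory and its cap must be chosen together. At cap $1$, about $1/\gamma^2$ corrections per update are necessary and sufficient for a dimension-free guarantee. Better verification cannot lower this number, because the lower bound already gives the rule every correct answer.

The bound concerns update (2) rather than the learning problem, which the perceptron solves quickly. It does not cover momentum, preconditioning, or a stored running average of many correction vectors. At a fixed large noise level, our sufficient and necessary caps differ by the factor $1+\sigma$. Determining the threshold there, and in multi-step problems, remains open.

## A RELATED WORK

**Correction budgets.** The closest result is the one-step law of Ye et al. (2026, Proposition 3). When the cap binds, the loss on the *stored* constraints falls in expectation, to first order, exactly when $\rho$ exceeds a ratio that is at most $1$. Our drift calculation makes the same comparison for the *population* loss. The resulting threshold depends on $m$ and can be arbitrarily larger than $1$. Their Theorem 2 gives sufficient and insufficient caps in a one-step model with a safe and a risky action. The bias caused by clipping a sampled gradient is also known in stochastic optimization (Koloskova et al., 2023). Our lower bound applies even when the sample is chosen optimally.

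**Interference and separability.** Gradient descent on a saturating loss can fail on separable data, and suitable one-sided losses repair this (Wittner & Denker, 1987; Brady et al., 1989; Sontag & Sussmann, 1991). Related policy-gradient failures appear in Schaul et al. (2019), Lin et al. (2025), and Barakat et al. (2026). Li et al. (2021) prove exponential delays in tabular MDPs. He et al. (2026) find the sharp unnormalized margin for almost-sure success of group-based updates without replay. It is $1/3$ for one-step problems when all mixed groups are used. Mousavi-Hosseini & Erdogdu (2026) obtain dimension-free margin bounds for policy-gradient variants whose behavior policy keeps some probability on the correct answer. These works do not study a capped correction channel.

**Memory and sparse approximation.** The bounds of Chen et al. (2022) and Xu (2026) limit stored information, whereas ours holds with full information. The calculation behind $Q(r)$ is Maurey's sampling argument (Pisier, 1981). The perceptron bound $1/\gamma^2$ is due to Novikoff (1962). Nearly orthogonal codes, stratified sampling, and exponential supermartingales are standard tools.

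## B PROOFS

Norms are Euclidean, and $\ell(z)=(1+e^{-z})^{-1}$. The symbol $\mathbb E_t$ conditions on everything before the memory and batch of update $t$ are drawn. By Jensen's inequality, $\|g_t\|\le\mathbb E_t\|\hat g_t\|$. Every rule satisfies $\|\theta_{t+1}-\theta_t\|\le C\eta_t\|\hat g_t\|$.

With two actions, label the rewarded action $1$ and the other $0$. Then $p=\ell(\langle\phi,\theta\rangle)$, and an episode contributes $Y\phi$ to the batch average, where $Y=(a-p)(a-p+E)$. Since $\mathbb E|a-p|=2p(1-p)$ and $\mathbb E|E|=\sigma/2$, conditionally on the context we have
$$\mathbb EY=p(1-p),\qquad \mathbb E|Y|\le(1+\sigma)p(1-p),\qquad |Y|\le1+\sigma. \tag{7}$$

### B.1 Proof of the Upper Bound

**Lemma 1** (Largest interference). *We have $\|g_t\|\ge\gamma\lambda\,\mathbb E_s[p(1-p)]$. If $\langle w,v\rangle\ge\gamma$ and $\|v\|=r\le1$, then $-\langle v,g_t\rangle\le\kappa(r)\|g_t\|$.*

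*Proof.* Differentiation gives $g_t=\mathbb E_s[p\sum_b\pi(b\mid s)\phi(s,b)]$, with the sum over wrong actions. By (1),
$$\langle w,g_t\rangle\ge\gamma\,\mathbb E_s\Big[p\sum_b\pi(b\mid s)\|\phi(s,b)\|\Big].$$
The right side is at least $\gamma\lambda\mathbb E_s[p(1-p)]$ and at least $\gamma\|g_t\|$. Hence $v$ and $g_t/\|g_t\|$ both have components at least $\gamma$ along $w$. Their components orthogonal to $w$ have lengths at most $\sqrt{r^2-\gamma^2}$ and $\sqrt{1-\gamma^2}$. Cauchy–Schwarz completes the proof. ∎

We use the potential
$$W(\theta)=\mathbb E_s\,K\log\Big(1+\frac1K\sum_be^{-\langle\theta,\phi(s,b)\rangle}\Big)=\mathbb E_s\,K\log\Big(1+\frac{1-p}{Kp}\Big).$$
It is nonnegative, and $W(\theta_0)\le\Omega_0$. Define
$$\omega(s,b)=\frac{K\pi(b\mid s)}{Kp+1-p},\qquad Z=\mathbb E_s\sum_b\omega\|\phi\|,\qquad v=\frac1Z\,\mathbb E_s\sum_b\omega\,\phi.$$
Then $\nabla W=-Zv$. The vector $v$ is the mean of $\phi/\|\phi\|$ under the *tilted law*, which gives $(s,b)$ probability $\mu(s)\omega(s,b)\|\phi(s,b)\|/Z$. In particular, $\langle w,v\rangle\ge\gamma$ and $\gamma\le\|v\|\le1$. A subscript $t$ denotes evaluation at $\theta_t$.

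**Lemma 2** (Drift criterion). *Suppose that, for some $\Delta\in(0,1]$, a rule satisfies*
$$\mathbb E_t\langle v_t,\hat g_t+\beta_tu_t\rangle\ge\Delta\,\mathbb E_t\|\hat g_t\|\qquad\text{for all }t. \tag{8}$$
*For a constant step size $0<\eta\le\Delta/(2C^2G)$, (4) holds and $J(\theta_t)\to1$ almost surely.*

*Proof.* The Hessian of the summand of $W$ is
$$\sum_b\omega\phi\phi^\top-\frac1K\Big(\sum_b\omega\phi\Big)\Big(\sum_b\omega\phi\Big)^\top,$$
so $\nabla^2W\preceq ZI$. Each step has length at most $C\eta G\le1/4$. Along it, each weight $\omega=Ke^{-\langle\theta,\phi\rangle}/(K+\sum_be^{-\langle\theta,\phi(s,b)\rangle})$ grows by a factor at most $e^{1/2}<2$. Taylor's theorem gives
$$W_{t+1}\le W_t-\eta Z_t\langle v_t,\hat g_t+\beta_tu_t\rangle+\eta^2C^2GZ_t\|\hat g_t\|.$$
By (8) and the bound on $\eta$,
$$\mathbb E_tW_{t+1}\le W_t-\tfrac12\eta\Delta Z_t\|g_t\|. \tag{9}$$

Let $U_t=\mathbb E_s[(1-p)\mathbf 1\{Kp\ge1-p\}]$. Lemma 1 and Cauchy–Schwarz give
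$$Z_t\|g_t\|\ge\gamma\lambda^2\,\mathbb E_s\Big[\frac{K(1-p)}{Kp+1-p}\Big]\mathbb E_s[p(1-p)]\ge\gamma\lambda^2\Big(\mathbb E_s\Big[(1-p)\sqrt{\tfrac{Kp}{Kp+1-p}}\Big]\Big)^2\ge\frac{\gamma\lambda^2}{2}U_t^2.$$
Summing (9) yields $\sum_t\mathbb EU_t^2\le4\Omega_0/(\eta\Delta\gamma\lambda^2)$. At every context with $Kp<1-p$, the summand of $W$ exceeds $K\log2$. Thus $1-J(\theta_t)\le U_t+2W_t/K$. Since $\mathbb EW_t\le\Omega_0$, averaging and Cauchy–Schwarz prove (4).

By (9), $W_t$ is a nonnegative supermartingale, so it is bounded almost surely. There are finitely many contexts, each of positive mass, so $p_{\min}:=\inf_{t,s}p_{\theta_t}(s)>0$ almost surely. Also $Z_t\ge\lambda(1-J(\theta_t))$, because $K\ge1$. Hence
$$Z_t\|g_t\|\ge\gamma\lambda^2p_{\min}(1-J(\theta_t))^2.$$
The left side is almost surely summable by (9), so $J(\theta_t)\to1$. ∎

*Proof of Theorem 1.* A wrong action has $R\le0$ with probability at least $1/2$, and this probability does not depend on $(s,b)$. Step 1 therefore produces $m$ independent samples from the tilted law. With $r=\|v_t\|$, the proposal $X$ satisfies $\mathbb EX=v_t$ and $\mathbb E\|X\|^2=Q(r)^2$. Step 2 reweights proposals by $\|X\|$, so
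$$\mathbb E_tu_t=\frac{\mathbb EX}{\mathbb E\|X\|},\qquad \mathbb E_t\langle v_t,u_t\rangle\ge\frac{r^2}{Q(r)}.$$
The memory and the batch are conditionally independent. Lemma 1 now gives
$$\mathbb E_t\langle v_t,\hat g_t+\beta_tu_t\rangle\ge\Big(\frac{\rho r^2}{Q(r)}-\kappa(r)\Big)\mathbb E_t\|\hat g_t\|\ge\frac{r^2}{Q(r)}(\rho-\rho^\star)\,\mathbb E_t\|\hat g_t\|.$$
Since $r\ge\gamma$ and $Q(r)\le1$, Lemma 2 applies.

If $J(\theta_t)\le1-\varepsilon$, each episode yields a kept pair with probability at least $\lambda\varepsilon/(2K)$. Each proposal is accepted with probability $\|X\|\ge\gamma$. The episode bound follows. ∎

### B.2 Proof of the Lower Bound

We allow any $q\in[0,1]$, for later use in Theorem 3.

**Construction.** Take linearly independent $v,f\in\mathbb R^2$ with $\|f\|=1$, $r=\|v\|\le1$, and $\kappa:=-\langle v,f\rangle>0$. Put $Q=\sqrt{r^2+(1-r^2)/m}$ and suppose that
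$$3\delta:=\frac{\kappa}{1+\sigma}-\frac{r^2}{Q}\Big(\rho+\frac{q\kappa}{Q}+q\sigma\Big)>0. \tag{10}$$
Set $\lambda=\delta/(2C)$. Choose $0<\zeta\le\min\{1/m,\lambda^2/2\}$ so small that the expression in (10) is still at least $2\delta$ when $Q$ is replaced by
$$\tilde Q=\sqrt{r^2+(1-r^2)(1/m-\zeta)}.$$

Let $N=\lfloor e^{(d-2)\zeta^2/4}\rfloor$. There are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{d-2}$ with $|\langle\xi_i,\xi_j\rangle|\le\zeta$ for $i\ne j$. Indeed, by Hoeffding's inequality, two independent normalized random sign vectors violate this bound with probability at most $2e^{-(d-2)\zeta^2/2}$, and a union bound applies.

In $\mathbb R^d=\mathbb R^2\oplus\mathbb R^{d-2}$, take two-action contexts with correction vectors
$$\phi_0=\lambda f\quad(\text{mass }1-\nu),\qquad \phi_i=v+\sqrt{1-r^2}\,\xi_i\quad(\text{mass }\nu/N,\ 1\le i\le N).$$
Start at the point $\theta_0\in\mathbb R^2$ with $\langle f,\theta_0\rangle=0$ and $\langle v,\theta_0\rangle=-h_0$, where $h_0\ge0$.

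**Lemma 3** (Sparse corrections). *If the unit vector $u$ is a nonnegative combination of at most $m$ of these correction vectors, then*
$$\langle v,u\rangle\le r^2/\tilde Q,\qquad -\langle f,u\rangle\le\kappa/\tilde Q.$$

*Proof.* Write $u=\tau_0f+\sum_{i\ge1}\tau_i\phi_i$ with all $\tau_i\ge0$, and let $\tau=\sum_{i\ge1}\tau_i$. At most $m$ terms are nonzero, so $\|\sum_{i\ge1}\tau_i\xi_i\|^2\ge(1/m-\zeta)\tau^2$. Using $\kappa\le r\le\tilde Q$,
$$1=\|u\|^2\ge\tau^2\tilde Q^2-2\tau\tau_0\kappa+\tau_0^2\ge(\tau\tilde Q-\tau_0\kappa/\tilde Q)^2.$$
Thus $\tau-\tau_0\kappa/\tilde Q^2\le1/\tilde Q$. The claims follow from
$$\langle v,u\rangle=\tau r^2-\tau_0\kappa\le r^2\Big(\tau-\frac{\tau_0\kappa}{\tilde Q^2}\Big),\qquad -\langle f,u\rangle=\tau\kappa-\tau_0\le\kappa\Big(\tau-\frac{\tau_0\kappa}{\tilde Q^2}\Big).\ \ ∎$$

**Lemma 4** (Trapping). *Suppose that*
$$\frac{\nu e^{-h_0}}{1-\nu}\le\frac{\lambda^2}{8e(1+\sigma)}. \tag{11}$$
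*Let $\vartheta=\delta/(8C^2(1+\sigma)\bar\eta)$. For every $(m,\rho,q)$-rule with $\eta_t\le\bar\eta$, with probability at least $1-e^{-\vartheta/2}$,*
$$1-J(\theta_t)\ge\nu\Big(1-\frac{2}{\lambda^2N}\Big)\ell(h_0-1)\qquad\text{whenever } S_t\le\frac{\lambda^2N}{8C(1+\sigma)}.$$
*If $r=1$, one may instead take $N=1$ and $d=2$. Then $1-J(\theta_t)\ge\nu\,\ell(h_0-1)$ for all $t$, with the same probability.*

*Proof.* Write $\hat g_t=\alpha_tf+V_t$, where $\alpha_tf$ comes from context $0$ and $V_t$ from the other contexts. By (7),
$$|\alpha_t|+\|V_t\|\le1+\sigma,\qquad \mathbb E_t|\alpha_t|\le(1+\sigma)\mathbb E_t\alpha_t,\qquad \mathbb E_t[-\alpha_t]_+\le\sigma\,\mathbb E_t|\alpha_t|. \tag{12}$$
The last bound uses $[-\alpha]_+=(|\alpha|-\alpha)/2$. Define
$$h_t=-\langle v,\theta_t\rangle,\qquad L_t=\sum_{k<t}\eta_k(|\alpha_k|+\|V_k\|),\qquad D_t=\delta L_t-(h_t-h_0).$$
Then $\|\theta_t-\theta_0\|\le CL_t$. We show that $D_t$ is unlikely to exceed $1$.

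*Step 1: the memory cannot offset context 0.* By (2) and Lemma 3,
$$\beta_t\le\Big(\rho+\frac{q\kappa}{\tilde Q}\Big)|\alpha_t|+q[-\alpha_t]_++(\rho+1)\|V_t\|.$$
Lemma 3 also gives $\langle v,u_t\rangle\le r^2/\tilde Q\le1$. Therefore, on every sample path,
$$h_{t+1}-h_t\ge\eta_t\Big(\kappa\alpha_t-\frac{r^2}{\tilde Q}\Big[\Big(\rho+\frac{q\kappa}{\tilde Q}\Big)|\alpha_t|+q[-\alpha_t]_+\Big]-C\|V_t\|\Big).$$
By (12) and the choice of $\zeta$, the conditional mean of the right side is at least $\eta_t(2\delta\,\mathbb E_t|\alpha_t|-C\,\mathbb E_t\|V_t\|)$. Hence
$$\mathbb E_t[D_{t+1}-D_t]\le\eta_t\big(-\delta\,\mathbb E_t|\alpha_t|+(C+\delta)\mathbb E_t\|V_t\|\big).$$
Moreover, $|D_{t+1}-D_t|\le2C\eta_t(|\alpha_t|+\|V_t\|)$. It follows that $\vartheta|D_{t+1}-D_t|\le\delta/(4C)\le1$ and
$$\vartheta^2(D_{t+1}-D_t)^2\le\tfrac12\vartheta\eta_t\delta(|\alpha_t|+\|V_t\|).$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
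$$\mathbb E_te^{\vartheta(D_{t+1}-D_t)}\le1+\vartheta\eta_t\Big(-\frac\delta2\mathbb E_t|\alpha_t|+2C\,\mathbb E_t\|V_t\|\Big). \tag{13}$$

*Step 2: few contexts can be rescued through their private features.* For any $z\ne0$, fewer than $2/\lambda^2$ indices satisfy $\langle\xi_i,z\rangle>\lambda\|z\|$. If $n\ge1$ indices do, the mean of their vectors has squared norm greater than $\lambda^2$ and at most $1/n+\zeta$, which forces $n<2/\lambda^2$.

Suppose $D_t\le1$, so that $h_t\ge h_0+\delta L_t-1$. The $\mathbb R^{d-2}$ component of $\theta_t$ has norm at most $CL_t$, and $\lambda C=\delta/2$. Thus all but at most $2/\lambda^2$ of the contexts $i\ge1$ satisfy
$$\langle\phi_i,\theta_t\rangle\le1-h_0-\delta L_t/2. \tag{14}$$
Also $|\langle\phi_0,\theta_t\rangle|\le\delta L_t/2$. Since $e^{-|z|}/4\le\ell'(z)\le\min\{1,e^z\}$, (7) gives
$$\mathbb E_t|\alpha_t|\ge\frac{(1-\nu)\lambda}{4}e^{-\delta L_t/2},\qquad \mathbb E_t\|V_t\|\le(1+\sigma)\Big(\nu e^{1-h_0-\delta L_t/2}+\frac{2}{\lambda^2N}\Big).$$

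*Step 3: stopping.* Substitute these bounds into (13). By (11) and $\delta=2C\lambda$, the terms containing $e^{-\delta L_t/2}$ have nonpositive sum. So, while $D_t\le1$,
$$\mathbb E_te^{\vartheta(D_{t+1}-D_t)}\le e^{\vartheta\chi\eta_t},\qquad \chi=\frac{4C(1+\sigma)}{\lambda^2N}.$$
The process $e^{\vartheta(D_t-\chi S_t)}$, stopped when $D_t$ first exceeds $1$, is a nonnegative supermartingale starting at $1$. If it stops while $\chi S_t\le1/2$, its value exceeds $e^{\vartheta/2}$. By the maximal inequality, this has probability at most $e^{-\vartheta/2}$. Otherwise (14) holds throughout the stated range, which gives the bound on $1-J$.

If $r=1$, there are no private features and (14) has no exceptions. The same argument then applies with $\chi=0$. ∎

*Proof of Theorem 2.* Let $r$ attain the maximum in (3), and take
$$v=\big(\gamma,\sqrt{r^2-\gamma^2}\big),\qquad f=\big(\gamma,-\sqrt{1-\gamma^2}\big). \tag{15}$$
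Then $\kappa=\kappa(r)>0$, and (1) holds with $w$ the first coordinate vector. For $q=0$, condition (10) is exactly $(1+\sigma)\rho<\rho^\star$. The constants $\delta,\lambda,\zeta$ do not depend on $d$, so the range of $S_t$ in Lemma 4 grows exponentially in $d$.

For (i), take $h_0=0$ and choose $\nu$ to give equality in (11). Once $N\ge4/\lambda^2$, the gap is at least $\varepsilon_0=\nu/8$.

For (ii), take $\nu=1-\varepsilon/3$. Choose $h_0$ so large that (11) holds and $\ell(h_0-1)\ge1-\varepsilon/3$. Once $N\ge6/(\lambda^2\varepsilon)$, Lemma 4 gives $J(\theta_t)\le\varepsilon$.

For (iii), use $r=1$ in (15). Then $Q=1$ and $\kappa=1-2\gamma^2$ for every $m$, and the last assertion of Lemma 4 applies. ∎

**Remark 1** (Unnormalized margin). Fix $\rho\ge1$ and $\sigma$, and let $q=0$. Take $v$ and $f$ at angle $2\pi/3$, with $r=1/(4(1+\sigma)\rho\sqrt m)$. Then $\kappa=r/2$ and $Q\ge1/\sqrt m$, so $3\delta\ge r/(4(1+\sigma))$. The unit bisector $w$ of $v$ and $f$ satisfies $\langle w,\phi_i\rangle\ge\min\{r,\lambda\}/2\ge c'/\sqrt m$ for all $i\ge0$, where $c'>0$ depends only on $\rho$ and $\sigma$. Lemma 4 applies to this instance as well.

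### B.3 The Critical Size and the One-Correction Limit

*Proof of Corollary 1.* Put $k=m\gamma^2$ and $y=\gamma^2/r^2\in[\gamma^2,1]$. Then
$$\frac{\kappa(r)}r=\Big[\sqrt{(1-y)(1-\gamma^2)}-\gamma\sqrt y\Big]_+,\qquad \frac{Q(r)}r=\sqrt{1+\frac{y-\gamma^2}{k}}. \tag{16}$$
Hence $\rho^\star\le\sqrt{1-\gamma^2}\,F_0(k)<F_0(k)$. By uniform convergence in (16), $\rho^\star\to F_0(k)$ whenever $\gamma\to0$ and $m\gamma^2\to k\in(0,\infty)$.

Maximizing $(1-y)(1+y/k)$ gives $F_0(k)=(1+k)/(2\sqrt k)$ for $k\le1$, and $F_0(k)=1$ for $k\ge1$. This function decreases strictly on $(0,1]$, and $F_0(k_\rho)=\rho$. Since $\rho^\star$ is nonincreasing in $m$, both claims for $\rho\ge1$ follow. Taking $r=1$ in (3) gives $\rho^\star\ge1-2\gamma^2$, which proves the claim for $\rho<1$.

For $m=1$, substitute $r=\gamma/\cos\psi$. Then $Q=1$ and
$$\frac{\kappa(r)}{r^2}=\frac{\big[\sqrt{1-\gamma^2}\sin2\psi-\gamma\cos2\psi-\gamma\big]_+}{2\gamma}\le\frac{1-\gamma}{2\gamma}.$$
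Equality holds at $\cos2\psi=-\gamma$, that is, at $r^2=2\gamma^2/(1-\gamma)$. This value is admissible when $\gamma\le1/2$. ∎

*Proof of Proposition 1.* Fix $\rho'$ with $\kappa(1)<\rho'<\min\{1,\rho\}$. Write $z_t(s)=\langle\phi(s),\theta_t\rangle$. The rule holds one context with negative logit until that logit becomes nonnegative, and then takes another if one exists. While it holds context $j$, it uses
$$u_t=\frac{\phi(j)}{\|\phi(j)\|},\qquad \beta_t=\rho'\,\frac{\|g_t\|}{\mathbb E_t\|\hat g_t\|}\,\|\hat g_t\|.$$
Otherwise $\beta_t=0$. This respects the cap, and $\mathbb E_t\beta_t=\rho'\|g_t\|$ whenever a context is held.

Let $I_t=\mathbb E_s\,\ell'(z_t(s))$. Lemma 1 and (7) give
$$\gamma\lambda I_t\le\|g_t\|\le\mathbb E_t\|\hat g_t\|\le(1+\sigma)I_t,\qquad \mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le4\eta^2(1+\sigma)^2I_t. \tag{17}$$
For small $\eta$, steps have length at most $1/2$. Since $|\ell''|\le\ell'$, the Hessian of $J$ has norm at most $2I_t$ along the step. Therefore, for small enough $\eta$,
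$$\mathbb E_tJ(\theta_{t+1})-J(\theta_t)\ge\eta(1-\rho')\|g_t\|^2-4\eta^2(1+\sigma)^2I_t^2\ge\tfrac12\eta(1-\rho')\|g_t\|^2.$$
As $J$ is bounded, $\sum_t\|g_t\|^2<\infty$ almost surely. By (17), $|z_t(s)|\to\infty$ for every $s$. Steps are bounded, so each logit eventually has constant sign. If any logit tends to $-\infty$, the rule eventually holds one context $j$ forever. We show that this has probability zero.

While $j$ is held, Lemma 1 gives
$$\mathbb E_t[z_{t+1}(j)-z_t(j)]\ge\eta\lambda(\rho'-\kappa(1))\|g_t\|.$$
By (17), the second moment of this increment is at most a constant times $\eta^2\|g_t\|$. Use $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with $z_t(j)<0$. For small $\eta$, there is $c>0$ with
$$\mathbb E_te^{-z_{t+1}(j)}\le e^{-z_t(j)}(1-c\|g_t\|)\le e^{-z_t(j)}-c\|g_t\|.$$
Sum from any fixed time $n$ until $j$ is released. On the event that $j$ is held at all times $t\ge n$, this gives $\sum_t\|g_t\|<\infty$ almost surely. Then $\sum_t\mathbb E_t\|\hat g_t\|<\infty$ by (17). A nonnegative adapted series converges almost surely on the event that its series of conditional means converges, so $\sum_t\|\hat g_t\|<\infty$. Hence $\theta_t$ converges, contradicting $|z_t(j)|\to\infty$. A countable union over $j$ and $n$ finishes the proof. ∎

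### B.4 Proof of the Threshold with the Veto

With the veto, the benefit of a correction depends on its inner products with both $v_t$ and $g_t$. We therefore need a sparse approximation that is especially accurate in a given plane.

**Lemma 5** (Stratified sampling). *Let $v$ be the mean of a finitely supported law on unit vectors, and let $\Pi$ be an orthogonal projection of rank at most two. For every integer $n\ge1$ with $n^2<m$, some convex combination $X$ of at most $m$ support points satisfies*
$$\|X-v\|^2+n\|\Pi(X-v)\|^2\le\frac{1+2/n}{m-n^2}.$$

*Proof.* The projected support lies in $[-1,1]^2$. Partition this square into $n^2$ cells of side $2/n$. For each cell of mass $P_j>0$, draw $\lceil(m-n^2)P_j\rceil$ independent samples from the law conditioned on that cell, and let $X_j$ be their average. This uses at most $m$ samples, and $X=\sum_jP_jX_j$ has mean $v$.

Each sample has total variance at most $1$. Its projection has total variance at most $2/n^2$, the squared radius of a cell. The expected left side is thus at most $(1+2/n)\sum_jP_j/(m-n^2)$, and some realization meets this bound. ∎

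*Proof of Theorem 3.* For (i), use (15). At $\sigma=0$, condition (10) reads
$$\rho<\frac{\kappa(r)}{r}\Big(\frac{Q(r)}r-\frac{qr}{Q(r)}\Big). \tag{18}$$
By (16), the maximum of the right side over $r$ tends to $F_q(k)$ as $\gamma\to0$. For small $\gamma$, some $r$ therefore satisfies (18). By continuity, (10) also holds for small $\sigma$. Lemma 4 applies as in the proof of Theorem 2.

If $(\rho,q)=(0,1)$ and $\gamma<1/\sqrt2$, any $r<1$ close enough to $1$ has $\kappa(r)>0$ and $Q(r)>r$. So (18) holds for every $m$, which proves the last assertion.

For (ii), all $o(1)$ terms are as $\gamma\to0$, uniformly over instances and $\theta_t$. Before the batch is drawn, apply Lemma 5 to the tilted law, with $\Pi$ projecting onto the span of $v_t$ and $g_t$, and with $n=\lfloor m^{1/3}\rfloor$. Use $u_t=X/\|X\|$ and the largest $\beta_t$ allowed by (2).

Put $r=\|v_t\|$, $y=\gamma^2/r^2$, and $H=\sqrt{1+y/k}\in[1,\sqrt{1+1/k}]$. Since $1/m\le r^2y/k$, Lemma 5 gives
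$$\|\Pi(X-v_t)\|=o(1)\,r,\qquad \|X\|^2=r^2+2\langle v_t,X-v_t\rangle+\|X-v_t\|^2\le r^2(H^2+o(1)).$$
Let $\iota=[-\langle v_t,g_t\rangle]_+/(r\|g_t\|)$. Lemma 1 and (16) give $\iota\le\sqrt{1-y}$. The preceding bounds imply
$$\langle v_t,u_t\rangle\ge r\Big(\frac1H-o(1)\Big)>0,\qquad [-\langle g_t,u_t\rangle]_+\ge\|g_t\|\Big(\frac\iota H-o(1)\Big).$$
By Jensen's inequality, $\mathbb E_t\beta_t\ge\rho\,\mathbb E_t\|\hat g_t\|+q[-\langle g_t,u_t\rangle]_+$. Consequently,
$$\mathbb E_t\langle v_t,\hat g_t+\beta_tu_t\rangle\ge\frac rH\Big((\rho-o(1))\,\mathbb E_t\|\hat g_t\|-\iota\Big(H-\frac qH\Big)\|g_t\|\Big).$$
By (6), $0\le\iota(H-q/H)\le F_q(k)$. Since $r\ge\gamma$ and $\|g_t\|\le\mathbb E_t\|\hat g_t\|$, condition (8) holds for small $\gamma$ with
$$\Delta=\frac{\gamma\,(\rho-F_q(k))}{2\sqrt{1+1/k}}\le1.$$
Lemma 2 completes the proof. ∎
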